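\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mn}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\trel}{t_{rel}}
\DeclareMathOperator{\vol}{vol}

\title{Convergence rates of collapsed Gibbs samplers for crossed random effects models with interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

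\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the relaxation time of every systematic-scan Gibbs sampler that updates blocks of whole terms in a Gaussian crossed random effects model with known variances, any fixed number of factors and any set of interactions. Cell counts are independent, with means within an arbitrary fixed factor of one another. The formula holds at every level of sparsity when each factor has polynomially many levels. It shows that collapsing the global mean is scalable for main effects, and becomes polynomially slow once an interaction with polynomially many observations per level is added. For models whose terms are closed under intersection, we characterize the blockings with bounded relaxation time under all such scalings; the smallest one has linear cost per sweep. For arbitrarily unbalanced levels, with mean counts of product form up to a fixed factor, a stratified sampler has logarithmic relaxation time and nearly linear cost per sweep.
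\end{abstract}

\section{Introduction}\label{Sect.1}

This paper determines how fast blocked and collapsed Gibbs samplers converge for crossed random effects models with interactions, when the cells of the table are observed at random. Ghosh and Zhong \cite{GZ} proved that a collapsed Gibbs sampler has bounded relaxation time for two main effects, under restrictions on the sparsity and on the inhomogeneity of the missingness, and asked for its rate with more factors. We give one formula, accurate up to constants, that covers any number of factors, any interactions and any choice of blocks, without either restriction. The formula shows that interactions can destroy the scalability of the collapsed sampler, and it identifies what must be collapsed instead.

\subsection{Crossed random effects models}\label{Sect.1.1}

There are $K$ factors, and factor $k$ has $I_k$ levels. We write $[n]=\{1,\dots,n\}$. The set of cells is $\Omega=[I_1]\times\cdots\times[I_K]$. For $T\subseteq[K]$, a \emph{level} of $T$ is an element of $\prod_{k\in T}[I_k]$. There are $I_T=\prod_{k\in T}I_k$ of them, with $I_\emptyset=1$, and the cell $c$ belongs to the level $c_T=(c_k)_{k\in T}$.

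A model is a family $\cT$ of subsets of $[K]$, called \emph{terms}, which contains $\emptyset$ and at least one other set. The $l$th response in cell $c$ is
\begin{equation}\label{eq:model}
Y_{c,l}=\sum_{T\in\cT}a^{(T)}(c_T)+e_{c,l}.
\end{equation}
The global mean $a^{(\emptyset)}$ has a flat prior. The other effects $a^{(T)}(t)\sim\mn(0,\sigma_T^2)$ and the errors $e_{c,l}\sim\mn(0,\sigma_E^2)$ are independent. The variances are known positive constants. We put $\lambda_T=\sigma_E^2/\sigma_T^2$ for $T\ne\emptyset$ and $\lambda_\emptyset=0$. Terms of size one are main effects, and larger terms are interactions. These are the models of Bayesian analysis of variance \cite{Gelman}. They include nested structures such as $\{\emptyset,\{1\},\{1,2\}\}$, and linear predictors of this form are used for deep interactions in survey analysis \cite{GG}. Most models in use are \emph{closed under intersection}: $T\cap T'\in\cT$ whenever $T,T'\in\cT$.

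With $N$ observations, a sampler is called scalable if its cost per sweep times its relaxation time is $O(N)$. Gao and Owen \cite{GO} found that the plain Gibbs sampler needs order $N^{1/2}$ sweeps on a full square table. Papaspiliopoulos et al.\ \cite{PRZ} proposed integrating out the global mean, and analysed the resulting sampler on balanced designs by a multigrid decomposition; see also \cite{ZR}. Random biregular designs with two factors are treated in \cite{PSZ}. Ghosh et al.\ \cite{GHO} studied backfitting with independently missing cells. Under that mechanism, with $S^\rho$ rows, $S^\kappa$ columns and order $S$ observations, Ghosh and Zhong \cite{GZ} obtained a bounded relaxation time when $\rho+\kappa/2<1$ and $\kappa+\rho/2<1$. They also required that the observation probabilities differ by a factor of at most $1.52$, or that they differ by a bounded factor and have asymptotically balanced margins. Pandolfi et al.\ \cite{PPZ} proved dimension-free convergence of conjugate gradient samplers for main effects on random designs, and reported difficulties with nested structures.

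These random design results do not cover interactions. An interaction cannot be treated as one more randomly assigned factor, since it determines the level of each of its margins. The design matrix then has a null space whose dimension grows with the numbers of levels, whereas the global mean accounts for only boundedly many directions. In variational inference, Goplerud et al.\ \cite{GPZ} address this by collapsing the main effects too, which requires linear algebra in their joint dimension.

\subsection{Missingness mechanism}\label{Sect.1.2}

Let $Z_c$ be the number of observations in cell $c$. We assume that the $Z_c$ are independent and that each is a finite sum of independent Bernoulli variables. A single Bernoulli variable gives the mechanism of \cite{GHO,GZ}; sums allow replicates. Write $p_c=\E Z_c$ and $N=\sum_cZ_c$, and let $N_t$ be the number of observations at a level $t$. The samplers are run conditionally on $Z$, and the probability statements in our theorems refer to $Z$.

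The problem size is $S$, and $2\le I_k\le S$ for all $k$ throughout. We consider two regimes, in which $\Upsilon\ge1$ is an arbitrary constant. In the first,
\begin{equation}\label{eq:first}
\frac{S}{\Upsilon|\Omega|}\le p_c\le\frac{\Upsilon S}{|\Omega|}\qquad\text{for all }c\in\Omega.
\end{equation}
In the second, there are probability vectors $\pi_k$ on $[I_k]$ such that
\begin{equation}\label{eq:second}
\frac S\Upsilon\prod_{k=1}^K\pi_k(c_k)\le p_c\le\Upsilon S\prod_{k=1}^K\pi_k(c_k)\qquad\text{for all }c\in\Omega.
\end{equation}
The $\pi_k$ are unrestricted and unknown to the sampler. They may follow power laws, for example.

Let $\cD$ be the family of all subsets of terms, and let $d_T=S/I_T$. Fix $\delta>0$. We call $T\in\cD$ \emph{dense} if $d_T\ge\log^2S$, \emph{sparse} if $d_T\le S^{-\delta/2}$, and \emph{critical} otherwise. In the first regime we assume that
\begin{equation}\label{eq:levels}
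I_k\ge S^\delta\quad\text{for every factor $k$ that belongs to a critical set.}
\end{equation}
This holds, for a suitable $\delta$, whenever $I_k=\lceil S^{\rho_k}\rceil$ with $\rho_1,\dots,\rho_K\in(0,1)$. It also allows factors with boundedly many levels, as long as they belong to no critical set.

\subsection{Collapsed Gibbs sampling}\label{Sect.1.3}

A \emph{blocking} is a sequence $B_1,\dots,B_J$ of subfamilies of $\cT$ whose union is $\cT$. Blocks may overlap. One sweep draws $(a^{(T)})_{T\in B_j}$ from its conditional posterior for $j=1,\dots,J$ in turn. Effects at unobserved levels are independent of everything else and follow their prior, so they need not be stored.

The \emph{plain} sampler has the blocks $\{T\}$. The \emph{collapsed} sampler of \cite{PRZ,GZ} has the blocks $\{\emptyset,T\}$ for $T\neq\emptyset$. Call terms $T'\subsetneq T$ a \emph{covering pair} if no term lies strictly between them. The \emph{margin-collapsed} sampler has one block $\{T',T\}$ for each covering pair. In each case the order of the blocks is arbitrary. Without interactions, the last two samplers coincide.

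\begin{proposition}\label{prop:pair}
Let $T'\subsetneq T$ be terms. For an observed level $t$ of $T$, let $\bar r_t$ be the average at that level of the responses minus all terms other than $T$ and $T'$, and let $\omega_t=N_t\lambda_T/(N_t+\lambda_T)$. The block $\{T',T\}$ is updated exactly by drawing, independently over observed levels $u$ of $T'$,
\[
a^{(T')}(u)\sim\mn\Bigl(\frac{\sum_{t:t_{T'}=u}\omega_t\bar r_t}{\lambda_{T'}+\sum_{t:t_{T'}=u}\omega_t},\ \frac{\sigma_E^2}{\lambda_{T'}+\sum_{t:t_{T'}=u}\omega_t}\Bigr),
\]
and then, independently over observed levels $t$ of $T$,
\[
a^{(T)}(t)\sim\mn\Bigl(\frac{N_t\,(\bar r_t-a^{(T')}(t_{T'}))}{N_t+\lambda_T},\ \frac{\sigma_E^2}{N_t+\lambda_T}\Bigr).
\]
Once the observed levels have been indexed, this takes $O(N)$ operations.
\end{proposition}

\begin{proof}
With $a^{(T)}$ integrated out, the $\bar r_t$ are independent normal variables with means $a^{(T')}(t_{T'})$ and variances $\sigma_T^2+\sigma_E^2/N_t=\sigma_E^2/\omega_t$. Both formulas now follow from normal conjugacy.
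\end{proof}

For the second regime we use group moves in the sense of \cite{GS,LS}. Put a level $i$ of a factor in \emph{class} $\lfloor\log_2(N_i+1)\rfloor$. For $U\in\cD$, a \emph{$U$-group} is a maximal set of observed levels of one term $T\supseteq U$ that agree on the factors in $U$ and have the same classes on the factors in $T\setminus U$. The $U$-update adds one shift to all effects in each $U$-group. The shifts are drawn jointly, with density proportional to the posterior density at the shifted point, so the posterior is preserved. A sweep of the \emph{stratified} sampler performs the $U$-update for every $U\in\cD$, in any fixed order.

\subsection{Main results}\label{Sect.1.4}

Each of these samplers is a Gaussian autoregression. Its $L^2$ rate of convergence is the spectral radius $\rho(M)$ of its autoregression matrix $M$ \cite[Theorem 1]{RS}. As in \cite{GZ}, the relaxation time is $\trel=1/(1-\rho(M))$.

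The positive constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $K,J,\Upsilon,\delta$ and the variances. They may change from line to line. ``With high probability'' means with probability at least $1-C/S$, so in proofs we may take $S$ large.

Fix a blocking, and call two terms adjacent if some block contains both. For distinct terms $T,T'$, consider the paths $T=T_0,T_1,\dots,T_m=T'$ of successively adjacent terms in which every $T_i$ contains $T\cap T'$. Define
\[
\beta(T,T')=\min_{\text{such paths}}\ \max_{0\le i\le m}I_{T_i},
\]
with $\beta(T,T')=\infty$ if there is no such path, and set
\begin{equation}\label{eq:Lambda}
\Lambda=\max\Bigl\{1,\ \max_{T\ne T'}\frac{\min\{S,\beta(T,T')\}}{\max\{I_T,I_{T'}\}}\Bigr\}.
\end{equation}
A function of the factors in $T\cap T'$ can be moved from $a^{(T)}$ to $a^{(T')}$ without changing the likelihood. The sampler can make this move one term at a time, against the information in $S$ observations. It can also pass the function along a path, against only the priors of the terms on that path. The ratio in \eqref{eq:Lambda} compares the cheaper route with the posterior precision of the move. Our main result is that nothing else affects the order of the relaxation time.

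\begin{theorem}\label{Thm1}
Assume \eqref{eq:first} and \eqref{eq:levels}. For every model \eqref{eq:model} and every blocking, with high probability,
\[
c\Lambda\le\trel\le C\Lambda.
\]
\end{theorem}

\begin{proof}
Combine Proposition \ref{prop:sweep}(a),(b) with Theorem \ref{theo:spectrum}.
\end{proof}

The second result gives the rate of the collapsed sampler.

\begin{theorem}\label{Thm2}
Assume \eqref{eq:first} and \eqref{eq:levels}, and let $\cT$ contain all $K$ main effects. With high probability, the collapsed sampler satisfies the following.
\begin{itemize}
\item[(a)] If there are no interactions, then $\trel\le C$.
\item[(b)] Otherwise $\trel\asymp\max\{1,S/I_*\}$, where $I_*$ is the smallest number of levels of an interaction in $\cT$.
\end{itemize}
\end{theorem}

\begin{proof}
If $T\cap T'=\emptyset$, the path through $\emptyset$ gives $\beta(T,T')=\max\{I_T,I_{T'}\}$. If $T\cap T'\ne\emptyset$, then $\beta(T,T')=\infty$, and one of the two terms is an interaction. Over such pairs the minimum of $\max\{I_T,I_{T'}\}$ is $I_*$, attained by an interaction and one of its main effects. Apply Theorem \ref{Thm1}.
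\end{proof}

\begin{remark}
Part (a) contains the three relaxation time theorems of \cite{GZ}, and holds for every $K$, every $\Upsilon$ and all exponents in $(0,1)$. For part (b), take $K\ge3$ factors of equal size with one two-way interaction, and observe a fixed fraction of the cells. Then $\trel\asymp S^{1-2/K}$, so the total cost is of order $N^{2-2/K}$.
\end{remark}

The third result says which blockings always work.

\begin{theorem}\label{Thm3}
Let $\cT$ be closed under intersection, and fix a blocking.
\begin{itemize}
\item[(a)] If every covering pair lies in a block, then under \eqref{eq:first} and \eqref{eq:levels}, $\trel\le C$ with high probability. In particular the margin-collapsed sampler is scalable.
\item[(b)] Otherwise there are $\rho_1,\dots,\rho_K\in(0,1)$ such that, for $I_k=\lceil S^{\rho_k}\rceil$ and any mechanism satisfying \eqref{eq:first} (which may require replicates), $\trel\ge cS^{1/4}$ with high probability.
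\end{itemize}
\end{theorem}

\begin{proof}
(a) Descend from $T$ to $T\cap T'$ and ascend to $T'$ along covering pairs. This gives $\beta(T,T')=\max\{I_T,I_{T'}\}$, so $\Lambda=1$. The cost is given by Proposition \ref{prop:pair}.

(b) Let $T'\subsetneq T$ be a covering pair that lies in no block. A path between them through terms containing $T'$ must visit a third term, which necessarily has a factor outside $T$. Take $\rho_k=1/(4K)$ for $k\in T$ and $\rho_k=1/2$ otherwise. Then $\beta(T,T')\ge S^{1/2}$ and $I_T\lesssim S^{1/4}$. In both parts, Theorem \ref{Thm1} finishes the proof.
\end{proof}

When the levels are severely unbalanced, even the margin-collapsed sampler can be slow (Sect.~\ref{Sect.4}). The last result covers that case, and does not need condition \eqref{eq:levels}.

\begin{theorem}\label{Thm4}
Assume \eqref{eq:second}, and let $\cT$ be any model whose terms have size at most $r$. A sweep of the stratified sampler takes $O(N\log^{2r}(N+2))$ operations, and $\trel\le C\log S$ with high probability.
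\end{theorem}

\begin{proof}
Combine Proposition \ref{prop:sweep}(a) with Theorem \ref{theo:strat}.
\end{proof}

The proof in \cite{GZ} replaces each factor of $M$ by a deterministic matrix, which requires all level counts to concentrate. For a critical term they need not: some levels can be empty while others hold many times the average count. We prove instead that the analysis of variance decomposition of the \emph{complete} table remains stable for the observed design, up to an error that the prior absorbs (Theorem \ref{theo:anova}). This reduces the posterior to problems of dimension at most $2^K$. A separate argument is needed for the lower bound, because $M$ is not normal and its spectral radius could be much smaller than its norm.

Sect.~\ref{Sect.2} relates $\trel$ to a variational quantity, which Sect.~\ref{Sect.3} evaluates. Sect.~\ref{Sect.4} gives examples, including two that show the role of the assumptions, and Sect.~\ref{Sect.5} concludes.

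\section{Relaxation time and autoregression matrix}\label{Sect.2}

For functions on $\Omega$ we use the three bilinear forms
\[
\langle f,g\rangle=\frac1{|\Omega|}\sum_cf(c)g(c),\quad
\langle f,g\rangle_Z=\sum_cZ_cf(c)g(c),\quad
\langle f,g\rangle_p=\sum_cp_cf(c)g(c),
\]
with seminorms $\|\cdot\|$, $\|\cdot\|_Z$ and $\|\cdot\|_p$. Let $\cF_T$ be the space of functions of $c_T$. For $f\in\cF_T$, let $|f|_T^2=\sum_tf(t)^2=I_T\|f\|^2$. A parameter vector is $x=(x_T)_{T\in\cT}$ with $x_T\in\cF_T$. Put $F_x=\sum_Tx_T$ and $|x|^2=\sum_T|x_T|_T^2$. The posterior precision is $\sigma_E^{-2}Q$, where
\[
Q(x)=\|F_x\|_Z^2+\sum_{T\in\cT}\lambda_T|x_T|_T^2 .
\]
We assume $N\ge1$, which holds with high probability. At an observed cell $c$ we have $x_\emptyset=F_x(c)-\sum_{T\ne\emptyset}x_T(c_T)$, so $x_\emptyset^2\lesssim Q(x)$. Hence
\begin{equation}\label{eq:Qsimple}
Q(x)\asymp\|F_x\|_Z^2+|x|^2 .
\end{equation}

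Each of our samplers draws from the posterior restricted to translates of subspaces $\cV_1,\dots,\cV_J$ that span the parameter space. For a blocking, $\cV_j=\{x:x_T=0\text{ for }T\notin B_j\}$. Let $P_j$ be the $Q$-orthogonal projection onto $\cV_j$. The $j$th update multiplies the centred state by $\Id-P_j$ and adds independent Gaussian noise \cite{Amit,GS}. Thus
\[
M=(\Id-P_J)\cdots(\Id-P_1).
\]
Put $P=P_1+\dots+P_J$. For any positive definite form $q$, define
\[
q^*(x)=\min\Bigl\{\sum_{j=1}^Jq(x^j):\ x=\sum_{j=1}^Jx^j,\ x^j\in\cV_j\Bigr\}.
\]
This is a quadratic form with $q^*\ge q/J$, and $q_1\asymp q_2$ implies $q_1^*\asymp q_2^*$. By the eigenvalues of $q^*/q$ we mean the generalized eigenvalues of this pair of forms. Finally let
\[
\Gamma=\max_{x\ne0}Q^*(x)/Q(x).
\]

\begin{proposition}\label{prop:sweep}
The eigenvalues of $P^{-1}$ are those of $Q^*/Q$. Moreover:
\begin{itemize}
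\item[(a)] $\|M\|_Q^2\le1-1/(J^2\Gamma)$, and so $\trel\le2J^2\Gamma$.
\item[(b)] If the spectrum of $P$ is covered by $m$ intervals of the form $[\theta,\tau\theta]$, then $\trel\ge c'\Gamma$, where $c'>0$ depends only on $J$, $m$ and $\tau$.
\item[(c)] If the scan is symmetric, that is $\cV_j=\cV_{J+1-j}$ for all $j$, then $\trel\ge2^{-J}\Gamma$.
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix \ref{app:sweep}. The first statement and parts (a) and (c) are standard in the theory of subspace correction \cite{Xu}.
\end{proof}

\begin{remark}
Part (a) also bounds the burn-in. Start from $0$, whose squared $Q$-distance from the posterior mean is at most $\sum Y_{c,l}^2$. In whitened coordinates, the covariance after $n$ sweeps is $\Id-M^n(M^n)^\tran$, and at most $2^KN$ levels are observed. Once $\|M\|_Q^{2n}\le\frac12$, the Kullback--Leibler divergence from the posterior is therefore at most $\frac12\|M\|_Q^{2n}(\sigma_E^{-2}\sum Y_{c,l}^2+2^KN)$. Note also that $M$ is the error matrix of backfitting with the same blocks, so our rates apply to that algorithm too.
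\end{remark}

\section{Analysis of the autoregression matrix}\label{Sect.3}

Let $W_U$ be the space of $f\in\cF_U$ whose uniform average over any one factor in $U$ is zero. The spaces $W_U$ are nonzero and mutually orthogonal for $\langle\cdot,\cdot\rangle$, and $\cF_T=\bigoplus_{U\subseteq T}W_U$. This is the usual analysis of variance decomposition \cite{ES}. The results of Sect.~\ref{Sect.1.4} rest on the following three theorems.

\begin{theorem}\label{theo:anova}
Assume \eqref{eq:first} and \eqref{eq:levels}. With high probability, every $F=\sum_{U\in\cD}F_U$ with $F_U\in W_U$ satisfies
\[
\sum_{U\in\cD}\|F_U\|_Z^2\le C\Bigl(\|F\|_Z^2+\sum_{U\in\cD}|F_U|_U^2\Bigr).
\]
\end{theorem}

\begin{theorem}\label{theo:spectrum}
Assume \eqref{eq:first} and \eqref{eq:levels}. For every blocking, with high probability, $\Gamma\asymp\Lambda$ and the spectrum of $P$ is covered by $4^K+1$ intervals of the form $[\theta,C\theta]$.
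\end{theorem}

\begin{theorem}\label{theo:strat}
Assume \eqref{eq:second}. For the stratified sampler, $\Gamma\le C\log S$ with high probability. If the terms have size at most $r$, a sweep takes $O(N\log^{2r}(N+2))$ operations.
\end{theorem}

They are proved in Sect.~\ref{Sect.3.2}--\ref{Sect.3.4}, after some preparation.

\subsection{Preparatory results}\label{Sect.3.1}

A sum $X$ of independent Bernoulli variables with mean $\mu$ satisfies the Chernoff bounds
\begin{equation}\label{eq:chernoff}
\Pb(X\ge z)\le(e\mu/z)^z\quad(z>0),\qquad\Pb(X\notin[\mu/2,2\mu])\le2e^{-\mu/8}.
\end{equation}

\begin{lemma}\label{lem:counts}
Assume \eqref{eq:first} and \eqref{eq:levels}, and let $S$ be large.
\begin{itemize}
\item[(a)] If $U\subsetneq T$ are in $\cD$ and $U$ is not dense, then $T$ is sparse.
\item[(b)] With high probability, $N_t\asymp d_T$ at every level of every dense $T$, and $N_t\le C$ at every level of every sparse $T$.
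\end{itemize}
\end{lemma}

\begin{proof}
(a) The set $T$ is not dense. If it were critical, \eqref{eq:levels} would give $d_T\le S^{-\delta}d_U\le S^{-\delta}\log^2S\le S^{-\delta/2}$, a contradiction. (b) We have $\E N_t\in[d_T/\Upsilon,\Upsilon d_T]$. Apply \eqref{eq:chernoff} and take a union bound over the at most $S^K$ levels of each set.
\end{proof}

\begin{lemma}\label{lem:tail}
For every $\gamma\in(0,1)$ there is $C_\gamma$ with the following property. Let $X_1,\dots,X_b$ be independent sums of independent Bernoulli variables, with means $\mu_1,\dots,\mu_b$. Then for all $z\ge0$,
\[
\Pb\Bigl(\sum_j\bigl(|X_j-\mu_j|-C_\gamma\bigr)_+\ge\gamma\sum_j\mu_j+z\Bigr)\le e^{-\gamma z/2}.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:tail}.
\end{proof}

For a matrix $A$ and a vector $w$ we write $A(X,Y)=\sum_{i\in X,j\in Y}A_{ij}$ and $w(X)=\sum_{i\in X}w_i$. The next lemma passes from sets to vectors, in the spirit of Bilu and Linial \cite{BL}. Its weights need not dominate the row and column sums of $\bar A$, which lets us keep empty levels.

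\begin{lemma}\label{lem:sets}
Let $A,\bar A$ be nonnegative $a\times b$ matrices with $\bar A_{ij}\le\Upsilon s/(ab)$. Let $w_i\ge\sum_jA_{ij}$ and $w_j'\ge\sum_iA_{ij}$ be positive weights with
\begin{equation}\label{eq:negative}
\frac1a\sum_i\Bigl(\frac{s}{aw_i}\Bigr)^3\le\chi^3,\qquad\frac1b\sum_j\Bigl(\frac{s}{bw'_j}\Bigr)^3\le\chi^3 .
\end{equation}
Suppose that $0<\alpha\le1$ and $|A(X,Y)-\bar A(X,Y)|\le\alpha(w(X)+w'(Y))$ for all $X,Y$. Then for all $f\in\mathbb R^a$ and $g\in\mathbb R^b$,
\[
|f^\tran(A-\bar A)g|\le2(1+2\Upsilon\chi)\,\alpha^{1/3}\Bigl(\sum_iw_if_i^2+\sum_jw'_jg_j^2\Bigr).
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:sets}.
\end{proof}

For the second regime we need the following case of the matrix Chernoff inequality.

\begin{proposition}[{\cite[Theorem 1.1]{Tropp}}]\label{prop:tropp}
Let $X_1,\dots,X_m$ be independent positive semidefinite $n\times n$ matrices with norm at most $\eta$ and $\sum_i\E X_i=\Id$. With probability at least $1-2ne^{-1/(8\eta)}$, all eigenvalues of $\sum_iX_i$ lie in $[\frac12,2]$.
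\end{proposition}

\subsection{Stability of the analysis of variance decomposition}\label{Sect.3.2}

The diagonal blocks of the observed Gram matrix need not concentrate. The off-diagonal blocks do, provided that the error is measured against the observed counts plus a constant.

\begin{proposition}\label{prop:cross}
Assume \eqref{eq:first} and \eqref{eq:levels}, and fix $\epsilon>0$. With high probability, for all distinct $T,T'\in\cD$ and all $f\in\cF_T$, $g\in\cF_{T'}$,
\[
|\langle f,g\rangle_Z-\langle f,g\rangle_p|\le\epsilon\bigl(\|f\|_Z^2+\|g\|_Z^2\bigr)+C\bigl(|f|_T^2+|g|_{T'}^2\bigr).
\]
Here the constants may also depend on $\epsilon$.
\end{proposition}

We condition on the common factors of $T$ and $T'$, as in Garland's method \cite{Garland}; see \cite{GW} for its use on random complexes of at least logarithmic degree. The estimate for small sets in Step 3 is of the kind used by Feige and Ofek \cite{FO}. Concentration for sparse graphs is usually obtained after removing or reweighting vertices, or after regularizing by the average degree \cite{FO,LLV}. Here the design cannot be altered, and the prior supplies only a constant.

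\begin{proof}
Fix $T\ne T'$ with $d:=d_T\ge d':=d_{T'}$. Then $T'\not\subseteq T$.

\paragraph{Step 1: reduction to bipartite graphs.}
Suppose first that $T$ is not dense and $T'$ is sparse. Then $\|g\|_Z^2\le C|g|_{T'}^2$ by Lemma \ref{lem:counts}(b), so $|\langle f,g\rangle_Z|\le\epsilon\|f\|_Z^2+C|g|_{T'}^2$. Also $|\langle f,g\rangle_p|\le\Upsilon\sqrt{dd'}\,|f|_T|g|_{T'}$ and $dd'\le1$. This settles that case.

Otherwise $T$ is dense, or both sets are critical. Put $U=T\cap T'$, $a=I_{T\setminus U}$, $b=I_{T'\setminus U}$ and $s=d_U=ad=bd'$. If $T'$ is critical, then $b\ge S^\delta$ by \eqref{eq:levels}. If $T$ is critical, then $T\not\subseteq T'$ by Lemma \ref{lem:counts}(a), so $a\ge S^\delta$.

Each level $u$ of $U$ defines an $a\times b$ matrix $A$. Its rows and columns are the levels of $T$ and of $T'$ that extend $u$, and $A_{ij}$ counts the observations that belong to both $i$ and $j$. The entries are independent, their means $\bar A_{ij}$ are within a factor $\Upsilon$ of $s/(ab)$, and the row and column sums are the counts $N_i$ and $N_j$. The difference $\langle f,g\rangle_Z-\langle f,g\rangle_p$ is the sum over $u$ of $f^\tran(A-\bar A)g$. We verify the hypotheses of Lemma \ref{lem:sets} for all $u$ at once.

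\paragraph{Step 2: large sets of rows.}
Call a nonempty set $X$ of rows \emph{large} if $T$ is dense or $|X|\ge a(d+2)^{-3}$. Let
\[
\cH(X)=|X|\log(ea/|X|)+(K+1)\log S,\qquad\vol(X)=\sum_{i\in X}N_i .
\]
There are at most $(ea/m)^m$ sets of size $m$, and $aI_U\le S^K$. Hence the sum of $e^{-\cH(X)}$ over all $u$ and all nonempty $X$ is at most $1/S$. For every $\eta>0$ there is $C'_\eta$ such that, for large $S$,
\begin{equation}\label{eq:entropy}
\cH(X)\le(\eta d+C'_\eta)|X|\qquad\text{for all large }X.
\end{equation}
Indeed, if $T$ is dense then $\cH(X)\le C|X|\log S$ and $d\ge\log^2S$. If $T$ is critical, then $|X|\ge S^\delta(\log^2S+2)^{-3}\ge(K+1)\log S$ and $\log(ea/|X|)\le1+3\log(d+2)$.

Apply Lemma \ref{lem:tail} to the variables $A(X,\{j\})$, with $z=2\cH(X)/\gamma$. With high probability, for all $u$, all nonempty $X$ and all sets $Y$ of columns,
\[
|A(X,Y)-\bar A(X,Y)|\le C_\gamma|Y|+\gamma\Upsilon d|X|+2\cH(X)/\gamma .
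\]
Fix $\alpha\in(0,1]$. Choosing first $\gamma$ and then $\eta$ small, we obtain
\begin{equation}\label{eq:large}
|A(X,Y)-\bar A(X,Y)|\le\frac{\alpha d|X|}{2\Upsilon}+C(|X|+|Y|)\qquad\text{for large }X,
\end{equation}
where $C$ depends on $\alpha$.

By \eqref{eq:chernoff}, $\vol(X)<d|X|/(2\Upsilon)$ has probability at most $2e^{-d|X|/(8\Upsilon)}$. By \eqref{eq:entropy}, this is at most $2e^{-\cH(X)}$ for large $X$ when $d$ is at least a constant $d_0\ge1$. So with high probability,
\begin{equation}\label{eq:volume}
d<d_0,\quad\text{or}\quad\vol(X)\ge\frac{d|X|}{2\Upsilon}\ \text{ for all $u$ and all large }X.
\end{equation}

\paragraph{Step 3: small sets of rows.}
Let $X$ be nonempty and not large, so that both $T$ and $T'$ are critical. Let $Y$ be nonempty. Put $\xi=|X|/a$, $\zeta=|Y|/b$ and $m=|X|+|Y|$. Then $\xi<(d+2)^{-3}\le\frac18$. The mean $\mu=\bar A(X,Y)$ satisfies
\[
\mu\le\Upsilon d'\xi|Y|\le\Upsilon d\xi m,\qquad\mu\le\Upsilon d\zeta|X|\le\Upsilon d\zeta m.
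\]
Multiplying these bounds and using $d^2\le\xi^{-2/3}$ gives $\mu\le\Upsilon m(\xi\zeta)^{1/6}$. For $L\ge e\Upsilon$, \eqref{eq:chernoff} yields
\[
\Pb\bigl(A(X,Y)\ge Lm\bigr)\le(\xi\zeta)^{Lm/6}.
\]
For a given $u$, the number of pairs $(X,Y)$ with these two sizes is at most $(e/\xi)^{|X|}(e/\zeta)^{|Y|}\le(\xi\zeta)^{-2m}$. Moreover $(\xi\zeta)^m\le b^{-1/2}$: use $\zeta\le m/b$ if $m\le\sqrt b$, and $\xi\le\frac18$ otherwise. There are $abI_U\le S^K$ choices of $u$ and of the two sizes. The total failure probability is therefore at most $S^Kb^{-(L/6-2)/2}$, which is at most $1/S$ for a large constant $L$. Since also $\mu\le\Upsilon m$, with high probability
\begin{equation}\label{eq:small}
|A(X,Y)-\bar A(X,Y)|\le L(|X|+|Y|)\qquad\text{whenever $X$ is not large.}
\end{equation}

\paragraph{Step 4: conclusion.}
By \eqref{eq:large}--\eqref{eq:small}, for all $u$, $X$ and $Y$,
\[
|A(X,Y)-\bar A(X,Y)|\le\alpha\vol(X)+C(|X|+|Y|)\le\alpha(w(X)+w'(Y)),
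\]
where $w_i=N_i+C_*$, $w'_j=N_j+C_*$ and $C_*=\max\{d_0,C/\alpha\}$.

It remains to check \eqref{eq:negative}. If $d<d_0$, then $d/w_i\le1$ for all $i$. Otherwise \eqref{eq:volume} shows that the set of rows with $N_i<d/(2\Upsilon)$ is not large, so it contains at most a fraction $(d+2)^{-3}$ of the rows. In both cases the average of $(d/w_i)^3$ is at most $(2\Upsilon)^3+1\le(3\Upsilon)^3$. For the columns, the same bound is trivial if $T'$ is sparse. If $T'$ is dense or critical, the proofs of \eqref{eq:entropy} and \eqref{eq:volume} apply with $(T',b,d')$ in place of $(T,a,d)$ and give the bound in the same way.

Thus Lemma \ref{lem:sets} applies with $\chi=3\Upsilon$. Choose $\alpha$ with $2(1+6\Upsilon^2)\alpha^{1/3}\le\epsilon$, and sum over $u$.
\end{proof}

If the $p_c$ are all equal, Theorem \ref{theo:anova} follows at once from orthogonality. For general $\Upsilon$ the expected cross terms are not small, and we control them by thinning.

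\begin{proof}[Proof of Theorem \ref{theo:anova}]
Let $p'=S/(\Upsilon|\Omega|)$. Keep each observation in cell $c$ independently with probability $p'/p_c$, and call the resulting counts $Z'_c$. Then $Z'\le Z$, and $Z'$ satisfies \eqref{eq:first} with constant mean $p'$. Apply Proposition \ref{prop:cross} to both $Z$ and $Z'$ with $\epsilon=2^{-K-2}$. Put
\[
\cE=\sum_U\|F_U\|_Z^2,\qquad\cE'=\sum_U\|F_U\|_{Z'}^2,\qquad\cR=\sum_U|F_U|_U^2 .
\]
For $U\ne U'$ we have $\langle F_U,F_{U'}\rangle_{p'}=0$. Expanding $\|F\|_{Z'}^2$ therefore gives
\begin{equation}\label{eq:thin}
\|F\|_Z^2\ge\|F\|_{Z'}^2\ge\tfrac12\cE'-C\cR .
\end{equation}
Next let $f$ and $g$ be the pointwise absolute values of $F_U$ and $F_{U'}$. The proposition for $Z'$ gives
\[
|\langle F_U,F_{U'}\rangle_p|\le\Upsilon^2\langle f,g\rangle_{p'}\le\Upsilon^2\bigl(\langle f,g\rangle_{Z'}+\epsilon\cE'+C\cR\bigr)\le C(\cE'+\cR).
\]
Expanding $\|F\|_Z^2$ and using the proposition for $Z$, we get $\|F\|_Z^2\ge\frac12\cE-C(\cE'+\cR)$. Together with \eqref{eq:thin}, this gives $\cE\le C(\|F\|_Z^2+\cR)$.
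\end{proof}

\subsection{First regime}\label{Sect.3.3}

\begin{proof}[Proof of Theorem \ref{theo:spectrum}]
We work on the events of Theorem \ref{theo:anova} and Lemma \ref{lem:counts}(b). We split $Q$ into small forms, solve each small problem, and then combine the answers.

\paragraph{Step 1: splitting.}
Write $x_T=\sum_{U\subseteq T}x_{T,U}$ with $x_{T,U}\in W_U$, and let $\cT_U=\{T\in\cT:T\supseteq U\}$. The components of $F_x$ are $F_U=\sum_{T\in\cT_U}x_{T,U}$. Since $I_U\le I_T$ for $T\in\cT_U$, we have $\sum_U|F_U|_U^2\lesssim|x|^2$. Theorem \ref{theo:anova}, the Cauchy--Schwarz inequality and \eqref{eq:Qsimple} give
\[
Q(x)\asymp\sum_{U\in\cD}\Bigl(\|F_U\|_Z^2+\sum_{T\in\cT_U}I_T\|x_{T,U}\|^2\Bigr).
\]
Choose a basis of each $W_U$ that is orthonormal for $\langle\cdot,\cdot\rangle$ and orthogonal for $\langle\cdot,\cdot\rangle_Z$. For a basis function $\varphi\in W_U$, let $z_\varphi=(\langle x_T,\varphi\rangle)_{T\in\cT_U}$. If $U$ is dense, then $\|\varphi\|_Z^2\asymp S$, and we put $\nu_\varphi=S$. Otherwise we put $\nu_\varphi=\|\varphi\|_Z^2$. Then
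\[
Q(x)\asymp Q_0(x):=\sum_U\sum_{\varphi}q_{U,\nu_\varphi}(z_\varphi),\qquad
q_{U,\nu}(z)=\nu\Bigl(\sum_{T\in\cT_U}z_T\Bigr)^2+\sum_{T\in\cT_U}I_Tz_T^2 .
\]
The vector $x$ lies in $\cV_j$ exactly when every $z_\varphi$ is supported on $B_j$. So $Q_0^*$ is the corresponding sum of the forms $q^*_{U,\nu_\varphi}$, defined with the blocks $B_j\cap\cT_U$. By the Courant--Fischer theorem, the ordered eigenvalues of $Q^*/Q$ agree up to a constant factor with those of $Q_0^*/Q_0$. The latter are the eigenvalues of the small problems $q^*_{U,\nu_\varphi}/q_{U,\nu_\varphi}$ taken together.

\paragraph{Step 2: the small problem.}
Fix $U$ and $\nu\ge0$, and write $q=q_{U,\nu}$. Define $\beta_U(T,T')$ like $\beta(T,T')$, but with paths in $\cT_U$. We claim that, uniformly in $\nu$,
\begin{equation}\label{eq:smallproblem}
\max_{z\ne0}\frac{q^*(z)}{q(z)}\asymp\Lambda_U(\nu):=\max\Bigl\{1,\max_{T\ne T'\in\cT_U}\frac{\min\{\nu,\beta_U(T,T')\}}{\max\{I_T,I_{T'}\}}\Bigr\}.
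\end{equation}

Let $\mathbf e_T$ denote the coordinate vectors. We have $q^*(\mathbf e_T)\le\nu+I_T$, and $q^*(\mathbf e_T-\mathbf e_{T'})\le I_T+I_{T'}$ for adjacent terms. Let $T_*$ minimize $I_T$ over $\cT_U$. The triangle inequality for $\sqrt{q^*}$, used directly or along an optimal simple path, gives for $T\ne T_*$
\[
q^*(\mathbf e_T-\mathbf e_{T_*})\lesssim\min\{\nu+I_T,\beta_U(T,T_*)\}\le2\Lambda_U(\nu)I_T .
\]
Write $z=(\sum_Tz_T)\mathbf e_{T_*}+\sum_Tz_T(\mathbf e_T-\mathbf e_{T_*})$. Since $(\nu+I_{T_*})(\sum_Tz_T)^2\lesssim q(z)$, we obtain $q^*(z)\lesssim\Lambda_U(\nu)q(z)$.

For the lower bound, recall that $q^*\ge q/J$. So it suffices to consider a pair for which both $\nu$ and $\beta=\beta_U(T,T')$ exceed $\max\{I_T,I_{T'}\}$. Let $\cC$ be the connected component of $T$ among the terms of $\cT_U$ with fewer than $\beta$ levels. Then $T'\notin\cC$. Put $\psi(z)=\sum_{V\in\cC}z_V$, and let $z$ be supported on a block $B\subseteq\cT_U$. If $B$ misses $\cC$, then $\psi(z)=0$. If $B$ meets $\cC$, every term of $B\setminus\cC$ has at least $\beta$ levels, and so
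\[
\psi(z)^2=\Bigl(\sum_{V\in B}z_V-\sum_{V\in B\setminus\cC}z_V\Bigr)^2\lesssim\frac{q(z)}{\min\{\nu,\beta\}} .
\]
Since $\psi(\mathbf e_T-\mathbf e_{T'})=1$, any decomposition of this vector into blocks has a piece with $|\psi|\ge1/J$. Thus $q^*(\mathbf e_T-\mathbf e_{T'})\gtrsim\min\{\nu,\beta\}$, whereas $q(\mathbf e_T-\mathbf e_{T'})=I_T+I_{T'}$. This proves \eqref{eq:smallproblem}.

\paragraph{Step 3: combining.}
Suppose that $U$ is not dense. Of two distinct terms in $\cT_U$, one strictly contains $U$; call it $T$. By Lemma \ref{lem:counts}, $T$ is sparse. Hence $S\le I_T$, and each basis function $\varphi\in W_U\subseteq\cF_T$ satisfies $\nu_\varphi\le C|\varphi|_T^2=CI_T$. Therefore $\Lambda_U(S)=1$ and $\Lambda_U(\nu_\varphi)\le C$. All eigenvalues that come from such $U$ lie in $[1/J,C]$.

For dense $U$ every $\nu_\varphi$ equals $S$. These sets contribute at most $4^K$ distinct eigenvalues in total, which proves the assertion about the spectrum. We have also shown that $\Gamma\asymp\max_{U\in\cD}\Lambda_U(S)$. Finally, $\beta_U(T,T')\le\beta(T,T')$ for $U\subseteq T\cap T'$, with equality for $U=T\cap T'$. Hence this maximum is $\Lambda$.
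\end{proof}

\subsection{Second regime}\label{Sect.3.4}

Under \eqref{eq:second}, the likelihood weights the levels by $\pi_k$ and the prior weights them uniformly. The classes provide a decomposition that suits both weightings.

\begin{proof}[Proof of Theorem \ref{theo:strat}]
Put $h=\log S$. For a product probability measure $\nu$ on $\Omega$, let $Q_\nu(x)=S\,\E_\nu F_x^2+h|x|^2$. Let $\pi=\bigotimes_k\pi_k$.

\paragraph{Step 1: the expected design.}
Write $F_x(c)=v_c^\tran x$, where $|v_c|^2\le2^K$, and let $G=\sum_cp_cv_cv_c^\tran+C_1h\,\Id$. Each Bernoulli variable in $Z_c$ multiplies the matrix $G^{-1/2}v_cv_c^\tran G^{-1/2}$, whose norm is at most $\eta=2^K/(C_1h)$. Split the deterministic matrix $C_1hG^{-1}$ into equal pieces of norm at most $\eta$. The dimension is at most $2^KS^K$. For a large constant $C_1$, Proposition \ref{prop:tropp} and \eqref{eq:second} show that $\|F_x\|_Z^2+h|x|^2\asymp Q_\pi(x)$ for all $x$, with high probability. By \eqref{eq:Qsimple},
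\begin{equation}\label{eq:Qpi}
Q\lesssim Q_\pi\lesssim hQ .
\end{equation}

\paragraph{Step 2: averaging within classes.}
By \eqref{eq:chernoff}, with high probability $N_i+h\asymp S\pi_k(i)+h$ at every level $i$ of every factor $k$. The rest of the argument is deterministic. Let $\tilde\pi_k$ be obtained by averaging $\pi_k$ over each class, and let $\tilde\pi=\bigotimes_k\tilde\pi_k$. Call a class \emph{light} if $S\pi_k(i)\le C_2h$ throughout it. The values of $S\pi_k(i)+h$ in one class agree up to a constant factor. So for a large constant $C_2$, we have $\pi_k\asymp\tilde\pi_k$ on every class that is not light.

We show that $Q_\pi\asymp Q_{\tilde\pi}$ by changing one factor at a time. Let $\nu,\nu'$ be product measures that differ only in factor $k$, where their marginals are $\pi_k$ and $\tilde\pi_k$ in either order. Let $L$ be the set of cells $c$ for which $c_k$ is in a light class. Off $L$, the two measures are comparable. Write $F_x=F_0+F_1$, where $F_1$ collects the terms that contain $k$. Since $\nu(L)=\nu'(L)$ and $F_0$ does not depend on $c_k$, we have $\E_\nu[F_0^2;L]=\E_{\nu'}[F_0^2;L]$. A level of $T\ni k$ whose $k$th coordinate is in a light class has probability at most $C_2h/S$ under either measure. So $S\,\E[F_1^2;L]\lesssim h|x|^2$ under either measure. Hence
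\[
S\,\E_\nu[F_x^2;L]\le4S\,\E_{\nu'}[F_x^2;L]+Ch|x|^2,
\]
and $Q_\nu\asymp Q_{\nu'}$ follows.

\paragraph{Step 3: the decomposition.}
Let $E_k$ average a function uniformly over the class of its $k$th argument. The $E_k$ are commuting projections. They are self-adjoint both for $\tilde\pi$ and for the uniform measure. Put
\[
x_T^U=\prod_{k\in U}(\Id-E_k)\prod_{k\notin U}E_k\,x_T .
\]
This vanishes unless $U\subseteq T$. We have $x=\sum_{U\in\cD}x^U$, and $Q_{\tilde\pi}(x)=\sum_UQ_{\tilde\pi}(x^U)$ by orthogonality.

We may regard every update as also redrawing the effects at unobserved levels, since this does not change the chain on the observed levels. The subspace of the $U$-update is then spanned by the indicators of the $U$-groups and by the unobserved coordinates. It contains $x^U$, because $x_T^U$ is constant on each $U$-group. By \eqref{eq:Qpi} and Step 2,
\[
Q^*(x)\le\sum_UQ(x^U)\lesssim\sum_UQ_{\tilde\pi}(x^U)=Q_{\tilde\pi}(x)\lesssim hQ(x).
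\]

\paragraph{Step 4: the cost.}
Groups that belong to different levels $u$ of $U$ involve disjoint observations and disjoint effects, so their shifts are conditionally independent. Each factor has at most $\ell=1+\log_2(N+1)$ classes. Thus $u$ has $m_u\le2^K\min\{N_u,\ell^r\}$ groups. Forming and factorizing the precision matrix of their shifts takes $O(N_u+m_u^3)=O(N_u\ell^{2r})$ operations. Summing over $u$ and $U$ gives the stated cost.
\end{proof}

\section{Examples}\label{Sect.4}

We first evaluate \eqref{eq:Lambda} in some cases, under the assumptions of Theorem \ref{Thm1}.

For main effects and the plain sampler, $\Lambda=S/\min_kI_k$. This is the order found in \cite{GO,PRZ} for balanced designs. For three factors with $I$ levels each, all main effects and two-way interactions, and $S\ge I^2$, the relaxation times have the following orders.
\begin{center}
\begin{tabular}{ccc}
\hline
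Plain & Collapsed & Margin-collapsed\\
\hline
$S/I$ & $S/I^2$ & $1$\\
\hline
\end{tabular}
\end{center}

Collapsing all main effects is not enough in general. Take four factors with $I$ levels each, all terms of size at most three, and $S\ge I^3$. Let each block consist of the global mean, all main effects and one interaction. No admissible path joins $\{1,2\}$ to $\{1,2,3\}$, and $\trel\asymp S/I^3$.

Finite values of $\beta$ also matter. In the nested model $\{\emptyset,\{1\},\{1,2\}\}$, take the blocks $\{\emptyset,\{1,2\}\}$ and $\{\{1\},\{1,2\}\}$. Then $\beta(\emptyset,\{1\})=I_1I_2$, and $\trel\asymp\min\{S/I_1,I_2\}$.

The last two examples use a symmetric scan, in which the blocks are run forwards and then backwards.

\paragraph{Condition \eqref{eq:levels} cannot be omitted from Theorem \ref{Thm1}.}
Take the same nested model with $I_1=S$, $I_2=2$ and $Z_c\sim\mathrm{Bin}(S,\frac1{2S})$, and use the plain sampler. Then $\Lambda=1$. Let $i$ be the most frequently observed level of the first factor, so that $N_i\to\infty$ in probability. Let $x_{\{1\}}$ be the indicator of $i$, let $x_{\{1,2\}}=-x_{\{1\}}$, and let $x_\emptyset=0$. Then $Q(x)\le C$ and $Q^*(x)\gtrsim N_i$. By Proposition \ref{prop:sweep}(c), $\trel\to\infty$ in probability.

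\paragraph{Theorem \ref{Thm3}(a) fails in the second regime.}
Take two factors and all four terms. Each factor has $n$ popular levels of weight $n$ and $n^2$ rare levels of weight $1/n$. Let $p_c$ be the product of the two weights, so that \eqref{eq:second} holds with $\Upsilon=1$ and $S=(n^2+n)^2$. Let $Z_c$ be Bernoulli if both levels are rare, and let $Z_c=p_c$ otherwise. With high probability, at most $2n^2$ cells with two rare levels are observed.

Let $x_\emptyset=0$, let $x_{\{1\}}$ be the indicator of the popular rows, and let $x_{\{2\}}$ be minus the indicator of the rare columns. Let $x_{\{1,2\}}$ equal $-x_{\{1\}}-x_{\{2\}}$ on observed cells and $0$ elsewhere. Then $\|F_x\|_Z=0$, and $x_{\{1,2\}}$ vanishes on cells with one popular and one rare level. So $Q(x)\lesssim n^2$.

For a parameter vector $y$, let $\psi(y)$ be the average of $y_{\{1\}}$ over popular rows minus its average over rare rows. If $y$ is supported on a covering pair, then $y_{\{1\}}=0$ or $y_{\{2\}}=0$. In the first case $\psi(y)=0$. In the second, $y_\emptyset+y_{\{1\}}=F_y-y_{\{1,2\}}$. Each popular row has at least $n^2$ observed cells and each rare row has at least $n$. Summing squares over observed cells gives $n^3\psi(y)^2\lesssim Q(y)$. Since $\psi(x)=1$, we get $Q^*(x)\gtrsim n^3$. By Proposition \ref{prop:sweep}(c), the margin-collapsed sampler has $\trel\gtrsim S^{1/4}$. On the same data, the stratified sampler has $\trel\lesssim\log S$.

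\section{Conclusions and discussions}\label{Sect.5}

Under \eqref{eq:first} and \eqref{eq:levels}, the order of the relaxation time can be read off from the terms, the blocks, the numbers of levels and the sample size. Random missingness and bounded inhomogeneity affect only the constant. Collapsing the global mean succeeds for main effects because the global mean is the only margin of a main effect. For models closed under intersection, the general rule is to update each term together with each term immediately below it. This can be done in linear time, and none of these pairs can be dropped if the sampler is to work under all scalings.

Our results assume Gaussian responses, known variances and noninformative missingness, and we report no numerical experiments. The constants have not been optimized, and they grow quickly with $K$ and $J$. We do not know whether the logarithm in Theorem \ref{Thm4} is needed. Unknown variances raise a further difficulty when there are interactions: most observed levels of a sparse term hold a single observation, so its variance is nearly confounded with $\sigma_E^2$.

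\appendix
\section{Some proofs}

\subsection{Proof of Proposition \ref{prop:sweep}}\label{app:sweep}

In this proof, inner products and norms are those of $Q$. The vectors $P_jP^{-1}x$ sum to $x$, and their squared norms sum to $\langle x,P^{-1}x\rangle$. For any decomposition $x=\sum_jx^j$ with $x^j\in\cV_j$,
\[
\langle x,P^{-1}x\rangle=\sum_j\langle x^j,P_jP^{-1}x\rangle\le\Bigl(\sum_j\|x^j\|^2\Bigr)^{1/2}\langle x,P^{-1}x\rangle^{1/2}.
\]
So $Q^*(x)=\langle x,P^{-1}x\rangle$. This proves the first statement, and shows that the smallest eigenvalue of $P$ is $1/\Gamma$.

Let $x_0=x$, $\Delta_j=P_jx_{j-1}$ and $x_j=x_{j-1}-\Delta_j$. Then $x_J=Mx$, and
\[
D(x):=\sum_j\|\Delta_j\|^2=\|x\|^2-\|Mx\|^2 .
\]
From $P_jx=\Delta_j+P_j\sum_{i<j}\Delta_i$ we get both $\|P_jx\|\le\sum_{i\le j}\|\Delta_i\|$ and $\|\Delta_j\|\le\|P_jx\|+\sum_{i<j}\|\Delta_i\|$. The second bound gives $\sum_j\|\Delta_j\|\le2^J\max_j\|P_jx\|$ by induction. Hence
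\[
J^{-2}\langle x,Px\rangle\le D(x)\le4^J\langle x,Px\rangle .
\]
The left inequality proves (a). We also have
\begin{align}
|\langle y,(\Id-M)x\rangle|&=\Bigl|\sum_j\langle P_jy,\Delta_j\rangle\Bigr|\le2^J\langle y,Py\rangle^{1/2}\langle x,Px\rangle^{1/2},\label{eq:upper}\\
\langle x,(\Id-M)x\rangle&=\tfrac12\bigl(D(x)+\|x-Mx\|^2\bigr)\ge\frac{\langle x,Px\rangle}{2J^2}.\label{eq:lower}
\end{align}
For a symmetric scan $M$ is self-adjoint, and \eqref{eq:upper} gives $1-\rho(M)\le2^J/\Gamma$. This is (c).

For (b), complexify the space. Put $H=P^{-1/2}(\Id-M)P^{-1/2}$ and $H_s=(1-s)\Id+sH$ for $s\in[0,1]$. By \eqref{eq:upper} and \eqref{eq:lower},
\[
\|H_s\|\le C_0:=2^J,\qquad\operatorname{Re}\langle u,H_su\rangle\ge c_0\|u\|^2,\quad c_0:=\frac1{2J^2}.
\]
Let $L=2(1+C_0^2)/c_0$. On a logarithmic scale, the spectrum of $P$ is covered by $m$ intervals of length $\log\tau$. So there is $R$ with $1/\Gamma<R\le C'/\Gamma$ such that $P$ has no eigenvalue in $(R/L,RL)$, where $C'$ depends only on $J,m,\tau$.

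We claim that $A_s=P^{1/2}H_sP^{1/2}$ has no eigenvalue $z$ with $|z|=R$. Otherwise there is a unit vector $u$ with $H_su=zP^{-1}u$. Write $u=u_-+u_+$, according to the eigenvalues of $P$ that are at most $R/L$ and those that are at least $RL$. Then $L\|u_-\|\le\|zP^{-1}u\|\le C_0$, and
\[
c_0\le|\langle u,H_su\rangle|\le C_0\|u_-\|+|\langle u_+,zP^{-1}u_+\rangle|\le\frac{C_0^2+1}L=\frac{c_0}2,
\]
a contradiction.

By continuity, the number of eigenvalues of $A_s$ in the disc $|z|<R$ does not depend on $s$. It is positive for $A_0=P$, and hence for $A_1=\Id-M$. Therefore $1-\rho(M)\le R\le C'/\Gamma$.

\subsection{Proof of Lemma \ref{lem:tail}}\label{app:tail}

Put $\theta=\gamma/2$, and choose $C_\gamma\ge1$ with $8e^{-\theta C_\gamma}\le\theta^2$. Let $X$ be one of the variables, with mean $\mu$, and let $V=(|X-\mu|-C_\gamma)_+$. For every real $t$ we have $\E e^{tX}\le\exp(\mu(e^t-1))$. In particular $\E e^{\pm\theta(X-\mu)}\le e^{\theta^2\mu}$. If $\mu\ge1$, then
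\[
\E e^{\theta V}\le1+2e^{-\theta C_\gamma}e^{\theta^2\mu}\le(1+\theta^2)e^{\theta^2\mu}\le e^{2\theta^2\mu}.
\]
If $\mu<1$, then $V=0$ on $\{X=0\}$, and $|X-\mu|\le X$ on $\{X\ge1\}$. Also
\[
\E[e^{\theta X};X\ge1]=\E e^{\theta X}-1+\Pb(X\ge1)\le e^{2\mu}-1+\mu\le8\mu .
\]
So $\E e^{\theta V}\le1+8\mu e^{-\theta C_\gamma}\le e^{2\theta^2\mu}$ in this case too. Since $2\theta^2=\theta\gamma$, the lemma follows from independence and Markov's inequality.

\subsection{Proof of Lemma \ref{lem:sets}}\label{app:sets}

First let $f,g\ge0$, and put $\cE=\sum_iw_if_i^2+\sum_jw'_jg_j^2$. With $X_v=\{i:f_i>v\}$ and $Y_{v'}=\{j:g_j>v'\}$,
\[
f^\tran(A-\bar A)g=\int_0^\infty\!\!\int_0^\infty(A-\bar A)(X_v,Y_{v'})\,dv\,dv' .
\]
Let $L=\alpha^{-2/3}\ge1$. By hypothesis, the region $v/L\le v'\le Lv$ contributes in absolute value at most
\[
\alpha L\int_0^\infty v\bigl(w(X_v)+w'(Y_v)\bigr)\,dv=\tfrac12\alpha L\,\cE .
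\]
In the region $v'<v/L$, the entry $(i,j)$ is counted on a set of area at most
\[
\min\{f_i^2/(2L),f_ig_j\}\le L^{-1/2}f_i^{3/2}g_j^{1/2}.
\]
So $A$ contributes at most $\sum_iw_if_i^2/(2L)$ there. For $\bar A$, let $[f]=(a^{-1}\sum_if_i^{3/2})^{2/3}$, and define $[g]$ similarly. H\"older's inequality and \eqref{eq:negative} give
\[
s[f]^2\le s\Bigl(\frac1a\sum_iw_if_i^2\Bigr)\Bigl(\frac1a\sum_iw_i^{-3}\Bigr)^{1/3}\le\chi\cE,
\]
and likewise $s[g]^2\le\chi\cE$. By Jensen's inequality, $b^{-1}\sum_jg_j^{1/2}\le[g]^{1/2}$. Thus $\bar A$ contributes at most
\[
\Upsilon L^{-1/2}s[f]^{3/2}[g]^{1/2}\le\Upsilon\chi L^{-1/2}\cE .
\]
The region $v<v'/L$ is symmetric. In total,
\[
|f^\tran(A-\bar A)g|\le\Bigl(\frac{\alpha L}2+\frac1{2L}+\frac{2\Upsilon\chi}{\sqrt L}\Bigr)\cE\le(1+2\Upsilon\chi)\alpha^{1/3}\cE .
\]
For general $f$ and $g$, add this bound over the four pairs of positive and negative parts. This doubles the constant.

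\end{document}
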